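# Aggregating Abductive Explanations: Characterizations without Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction may have many abductive explanations, and aggregators summarize them by one importance score per feature. Biradar, Izza, Lobo, Viswanathan and Zick characterized three aggregators axiomatically: the Holler-Packel, Deegan-Packel and Responsibility indices. Each of their proofs is an induction on the number of explanations. We prove all three theorems without induction. The first two follow from one telescoping sum, which computes every score directly from the totals prescribed by the efficiency axiom. The third takes one chain of equalities and a short count.

## 1 Introduction

An abductive explanation is a minimal set of features whose values force a model's prediction. Since such a set is rarely unique, Biradar et al. [2023] proposed to turn the whole family of explanations into feature importance scores. Their main results single out three scoring rules by axioms.

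Two of these results use an efficiency axiom, which prescribes the sum of the scores. This is one equation in many unknowns, and the known proof determines the unknowns in stages. It first treats a single explanation. In the inductive step, it treats the features missing from some explanation, and then the features common to all of them. The following example suggests another route.

**Example 1.1.** A loan is granted if the applicant has a salary (feature 1) together with savings (feature 2) or a guarantor (feature 3). An applicant with all three has the explanations $\{1,2\}$ and $\{1,3\}$. Suppose that scores must add up to the number of explanations, and that a feature's score depends only on the explanations containing it.

Feature 2 sees only the family $\{\{1,2\}\}$, where it is interchangeable with feature 1. Its score is therefore the score of *feature 1* in that smaller family, and likewise for feature 3. Writing $\beta_1$ for the score of feature 1, efficiency now reads

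$$\beta_1(\{\{1,2\},\{1,3\}\})+\beta_1(\{\{1,2\}\})+\beta_1(\{\{1,3\}\})=2 .$$

In the two smaller families it reads $2\beta_1=1$. Subtracting half of each of these equations leaves the score $2-\frac12-\frac12=1$.

The same thing happens in general. Efficiency can be rewritten as a set of equations about a single feature, and an alternating sum of these equations cancels every unknown but one.

### 1.1 Our Contributions

**Conceptual:** We show that the axioms give an explicit formula for the scores, whatever total is prescribed (Lemma 3.1). Uniqueness is then immediate.

**Theoretical:** We reprove the three characterizations of Biradar et al. [2023] under their axioms, along with their impossibility result. The formula replaces the Holler-Packel and Deegan-Packel inductions, including their base cases and the distinction between two kinds of features. For the Responsibility index we keep their reduction to a single explanation, remove the induction around it, and shorten the verification of the Contraction axiom. The proofs, in Appendix A, rely on no outside result.

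### 1.2 Related Work

Abductive explanations are due to Shih et al. [2018] and Ignatiev et al. [2019]. The three indices come from Holler and Packel [1983], Deegan and Packel [1978], and the degree of responsibility of Chockler and Halpern [2004]. Létoffé et al. [2024] place them in a larger class of importance scores and compare their properties.

The closest work is Biradar et al. [2023], whose theorems we prove. Their induction follows the pattern of Young's [1985] characterization of the Shapley value. Young-type characterizations of the normalized Deegan-Packel and Holler-Packel indices for voting games were given by Lorenzo-Freire et al. [2007] and Alonso-Meijide et al. [2008]. Pintér [2008] reproved Young's theorem by backward induction along chains of games in which more and more players are symmetric. Our subfamilies $\mathcal M_U$ play the role of those games, but we add up their equations instead of solving them in turn.

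Reducing efficiency to a scalar recurrence is in the spirit of the potential of Hart and Mas-Colell [1989], which Haradau and Napel [2007] adapted to the Holler-Packel index. The coefficients in our formula are also familiar: they express the Shapley value through the co-Möbius transform [Grabisch et al., 2000]. What we add is the direct derivation of such a formula from the aggregation axioms.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of features, $f:\prod_{i\in N}\mathcal X_i\to\{0,1\}$ a model, and $\vec x$ a point. A set $S\subseteq N$ is *sufficient* if $f(\vec y)=f(\vec x)$ whenever $\vec y_S=\vec x_S$. An *abductive explanation* is an inclusion-minimal sufficient set, and $\mathcal M(\vec x,f)$ is the family of all of them. Thus a set is sufficient exactly when it contains an explanation.

For a family $\mathcal M$ and a set $U\subseteq N$, put

$$\mathcal M_U=\{S\in\mathcal M: U\subseteq S\},\qquad \mathcal M_i=\mathcal M_{\{i\}} .$$

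Note that $(\mathcal M_U)_j=\mathcal M_{U\cup\{j\}}$. Feature $i$ is *null* if $\mathcal M_i=\emptyset$. We write $s_i(\mathcal M)$ for the least size of a member of $\mathcal M_i$, with $s_i(\mathcal M)=\infty$ if $i$ is null.

### 2.1 From Models to Families

Like the original proofs, ours use the fact that every nonempty subfamily $\mathcal A$ of $\mathcal M(\vec x,f)$ comes from a model. Let $g(\vec y)=1$ exactly when $\vec y_S=\vec x_S$ for some $S\in\mathcal A$. A set containing a member of $\mathcal A$ is sufficient for $g$ at $\vec x$. If a set contains no member, change every feature outside it that has a second value. By minimality, all features in explanations have one, so $g$ becomes $0$. Hence $\mathcal M(\vec x,g)=\mathcal A$.

For a constant model all features are null, so the Null Feature axiom below forces the zero scores that all three indices give. Such a model has one explanation, the empty set, so its scores cannot sum to the number of explanations. The Deegan-Packel theorem must therefore be read for nonconstant models, and from now on we consider only these.

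## 3 A Framework for Aggregation

An *aggregator* $\beta$ assigns scores $\beta(\mathcal M)\in\mathbb R^N$ that depend only on the family $\mathcal M=\mathcal M(\vec x,f)$. In terms of families, the axioms of Biradar et al. [2023] are as follows.

**Minimal Monotonicity:** If $\mathcal M_i\subseteq\mathcal M'_i$, then $\beta_i(\mathcal M)\le\beta_i(\mathcal M')$.

**Symmetry:** $\beta_{\pi(i)}(\pi\mathcal M)=\beta_i(\mathcal M)$ for each permutation $\pi$ of $N$.

**Null Feature:** If $\mathcal M_i=\emptyset$, then $\beta_i(\mathcal M)=0$.

**$C$-Efficiency:** $\sum_{j\in N}\beta_j(\mathcal M)=C(\mathcal M)$, where $C$ is a prescribed function.

The empty family comes from no model. For it we set $\beta(\emptyset)=0$ and $C(\emptyset)=0$.

We need two consequences of the axioms. First,

$$\beta_j(\mathcal M)=\beta_j(\mathcal M_j). \tag{1}$$

This is Minimal Monotonicity applied in both directions, or Null Feature if $\mathcal M_j=\emptyset$. Second,

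$$\beta_j(\mathcal M)=\beta_i(\mathcal M)\quad\text{if every member of $\mathcal M$ contains both $i$ and $j$.} \tag{2}$$

This is Symmetry, since swapping $i$ and $j$ fixes such a family. Together with efficiency, these two facts determine the scores.

**Lemma 3.1.** *If $\beta$ satisfies Minimal Monotonicity, Symmetry, Null Feature and $C$-Efficiency, then*

$$\beta_i(\mathcal M)=\sum_{U\subseteq N:\ i\in U}\frac{(-1)^{|U|-1}}{|U|}\,C(\mathcal M_U). \tag{3}$$

*In particular, for each $C$ there is at most one such aggregator.*

### 3.1 The Holler-Packel Index

This index counts the explanations in which a feature occurs: $\eta_i(\mathcal M)=|\mathcal M_i|$.

**Theorem 3.2** (Biradar et al., Theorem 3.1). *Let $C(\mathcal M)=\sum_{j\in N}|\mathcal M_j|$. An aggregator satisfies Minimal Monotonicity, Symmetry, Null Feature and $C$-Efficiency if and only if it equals $\eta$.*

### 3.2 The Deegan-Packel Index

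Here each explanation shares one unit equally among its features: $\phi_i(\mathcal M)=\sum_{S\in\mathcal M_i}1/|S|$.

**Theorem 3.3** (Biradar et al., Theorem 3.2). *Let $C(\mathcal M)=|\mathcal M|$. An aggregator satisfies Minimal Monotonicity, Symmetry, Null Feature and $C$-Efficiency if and only if it equals $\phi$.*

### 3.3 The Responsibility Index

This index is $\rho_i(\mathcal M)=1/s_i(\mathcal M)$, where $1/\infty=0$. Its axioms compare different feature sets, so aggregators are now defined for every finite feature set.

*Contracting* a nonempty $T\subseteq N$ means treating its features as one feature $[T]$ with domain $\prod_{i\in T}\mathcal X_i$. Let $\mathcal M^{[T]}$ be the resulting family of explanations. For $R\subseteq N\setminus T$, contraction does not affect whether $R$ is sufficient. Also, $R\cup\{[T]\}$ is sufficient after contraction exactly when $R\cup T$ was sufficient before.

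**Minimum Size Monotonicity:** If $s_i(\mathcal M)\ge s_i(\mathcal M')$, then $\beta_i(\mathcal M)\le\beta_i(\mathcal M')$.

**Unit Efficiency:** If $\mathcal M_i=\{\{i\}\}$, then $\beta_i(\mathcal M)=1$.

**Contraction:** If $T$ has no null feature, then $\beta_{[T]}(\mathcal M^{[T]})\le\sum_{i\in T}\beta_i(\mathcal M)$. Equality is required when $T\in\mathcal M$ and $s_i(\mathcal M)=|T|$ for every $i\in T$.

Biradar et al. also paraphrase the equality clause with "iff". We follow their formal statement and their proof, which use only "if". The converse fails for $\rho$, since contracting a single feature always gives equality.

**Theorem 3.4** (Biradar et al., Theorem 3.3). *An aggregator satisfies Minimum Size Monotonicity, Unit Efficiency, Contraction, Symmetry and Null Feature if and only if it equals $\rho$.*

### 3.4 Impossibilities

Lemma 3.1 also shows which totals are ruled out. Summing (3) over $i$ counts each $U$ exactly $|U|$ times, so $C$ must obey the inclusion-exclusion identity

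$$C(\mathcal M)=\sum_{\emptyset\ne U\subseteq N}(-1)^{|U|-1}C(\mathcal M_U). \tag{4}$$

A constant total of $1$ violates it.

**Proposition 3.5** (Biradar et al., Proposition 3.4). *If at least two features take more than one value, then Minimal Monotonicity, Symmetry, Null Feature and $1$-Efficiency are incompatible.*

## 4 Conclusion and Future Work

Once the efficiency axiom is written in terms of one feature, the Holler-Packel and Deegan-Packel characterizations are instances of a single telescoping identity. The proof of that identity uses nothing about explanations beyond the freedom to pass to subfamilies. It may therefore be useful for aggregating other kinds of explanations, such as contrastive or probabilistic ones.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Fix $\mathcal M$ and $i$, and let $U$ range over the subsets of $N$ containing $i$. By efficiency, then (1), then (2),

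$$C(\mathcal M_U)=\sum_{j\in N}\beta_j(\mathcal M_U)=\sum_{j\in N}\beta_j(\mathcal M_{U\cup\{j\}})=\sum_{j\in N}\beta_i(\mathcal M_{U\cup\{j\}}). \tag{5}$$

Put $a_k=\sum_{|U|=k}\beta_i(\mathcal M_U)$, and add up (5) over the sets $U$ of size $k$. A set $V\ni i$ of size $k$ arises as $U\cup\{j\}$ once for each $j\in V$. A set $V\ni i$ of size $k+1$ arises once for each $j\in V\setminus\{i\}$. Both counts are $k$, so

$$\frac1k\sum_{|U|=k}C(\mathcal M_U)=a_k+a_{k+1}\qquad(1\le k\le n).$$

The right side of (3) is therefore $(a_1+a_2)-(a_2+a_3)+\dots\pm(a_n+a_{n+1})$. This equals $a_1$, because $a_{n+1}$ is an empty sum. Finally, $a_1=\beta_i(\mathcal M_i)=\beta_i(\mathcal M)$ by (1). ∎

**Proof of Theorems 3.2 and 3.3.** Each index is a sum over $S\in\mathcal M_i$ of a positive weight depending only on $|S|$. This gives Minimal Monotonicity, Symmetry and Null Feature. The total of $\eta$ is $\sum_j|\mathcal M_j|$ by definition, and the total of $\phi$ is $\sum_{S\in\mathcal M}|S|/|S|=|\mathcal M|$. Lemma 3.1 gives uniqueness. ∎

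*Remark.* If the formula is not wanted, (5) also gives uniqueness by a smallest counterexample, which is closer to the earlier inductions. Let $\delta$ be the difference of two aggregators as in Lemma 3.1, and take an inclusion-minimal $\mathcal M$ with $\delta_i(\mathcal M)\ne0$. Then $\mathcal M=\mathcal M_i$ by (1), so (5) with $U=\{i\}$ gives $\sum_j\delta_i(\mathcal M_j)=0$. But each term is $0$ or $\delta_i(\mathcal M)$, and the term $j=i$ is the latter, a contradiction.

**Proof of Theorem 3.4.** If $T$ is an explanation, then after contracting $T$ the set $\{[T]\}$ is sufficient and $\emptyset$ is not. So $\{[T]\}$ is the only explanation containing $[T]$, and Unit Efficiency gives $[T]$ the score $1$.

Suppose $\beta$ satisfies the axioms. Null features score $0$. For any other feature $i$, take a smallest $T\in\mathcal M_i$. Then

$$|T|\,\beta_i(\mathcal M)=|T|\,\beta_i(\{T\})=\sum_{j\in T}\beta_j(\{T\})=\beta_{[T]}\big(\{T\}^{[T]}\big)=1 .$$

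The four steps use Minimum Size Monotonicity in both directions, Symmetry, the equality clause of Contraction, and Unit Efficiency. Hence $\beta=\rho$.

Conversely, every axiom except Contraction can be read off from $\rho_i=1/s_i$. In the equality case of Contraction, both sides are $1$. The inequality is trivial if $[T]$ is null. Otherwise, let $R\cup\{[T]\}$ be a smallest explanation containing $[T]$, with $R\subseteq N\setminus T$. Then $R\cup T$ is sufficient and $R$ is not. So some $S\in\mathcal M$ lies in $R\cup T$ and has $t\ge1$ features in $T$. Each of these scores at least $1/|S|$, and $|S|\le|R|+t\le t(|R|+1)$. Therefore

$$\sum_{i\in T}\rho_i(\mathcal M)\ \ge\ \frac{t}{|S|}\ \ge\ \frac1{|R|+1}\ =\ \rho_{[T]}(\mathcal M^{[T]}).\qquad ∎$$

**Proof of Proposition 3.5.** Let features 1 and 2 each take more than one value, and let $f(\vec y)=1$ exactly when $y_1=x_1$ or $y_2=x_2$. Then $\mathcal M(\vec x,f)=\{\{1\},\{2\}\}$. Among nonempty sets $U$, only $\{1\}$ and $\{2\}$ have $\mathcal M_U\ne\emptyset$. So (4) reads $1=1+1$, a contradiction. ∎
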